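# Neutral-to-the-right priors for min-id processes: efficiency and a consistency criterion for beta priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct neutral-to-the-right priors for the law of a continuous minimum-infinitely divisible process on a compact metric space. The prior is a completely random measure on the space of shock functions whose lower envelope is observed. We assume that paths are recorded without noise and that the level of a shock has a density. When shocks are determined by their values on any open set, as real-analytic shocks are, the posterior under right censoring is explicit, conjugate and free of latent partitions. For beta process priors it then satisfies a functional Bernstein–von Mises theorem below any level that censoring leaves observable, centered at an explicit efficient estimator. We also prove a converse. For uncensored data, a beta prior is consistent at every exponent measure dominated by its base measure if and only if a sample path determines the shocks that touch it. For base measures with full support, this is equivalent to unique continuation of the shocks. For Gaussian shocks with spectral density $\exp(-|\lambda|^\gamma)$ it holds exactly when $\gamma\ge1$, although the shocks are infinitely differentiable for every $\gamma>0$.

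**MSC:** Primary 62G20; secondary 62N01, 60G57, 60G70.

**Keywords:** Bayesian nonparametrics, beta process, Bernstein–von Mises theorem, hitting scenario, min-id process.

## 1. Introduction

Neutral-to-the-right (NTR) priors [4] owe their place in survival analysis to three properties. They are conjugate under right censoring [7]. For the beta process [11], the posterior is a randomized Nelson–Aalen estimator. This posterior is consistent and satisfies a Bernstein–von Mises theorem with the efficient covariance [15, 16].

These properties have proved hard to retain beyond a single lifetime. The spatial NTR processes of [12] add a mark, but keep one time axis. For two censored lifetimes, the Dirichlet process posterior can be inconsistent, by an example of Pruitt that is simplified in [8]. The standard explicit estimators are in general inefficient [9], and the efficient estimator of [22] is defined implicitly from discretized data.

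Brück [2] proposed to randomize the exponent measure of a minimum-infinitely divisible (min-id) random vector. A completely random exponent measure then gives a multivariate NTR prior. Its posterior is a mixture over latent partitions, called hitting scenarios, and its large-sample behavior is not studied in [2]. That paper ends with the open problem of extending the framework to observations that are continuous processes. It names two missing ingredients: a hitting scenario for a continuum of sites, and an infinite-dimensional NTR prior.

This paper supplies both, and determines when the classical theory survives. A subject is exposed to a Poisson process of *shocks* $f:T\to\mathbb R$ with intensity $\Lambda$, and fails at site $t$ at time
$$X(t)=\min_f f(t).$$
We put a completely random prior on $\Lambda$. Call a shock *at risk* in a subject if it reaches that subject's censored path somewhere, and let $Y(f)$ count the subjects in which $f$ is at risk. If the shocks that touch the paths can be recovered, a natural estimator is
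$$\hat\Lambda=\sum_{j=1}^n\ \sum_{f\text{ a shock of }j\text{ touching its path}}\frac{\delta_f}{Y(f)}.\tag{1}$$
Assuming that the level of a shock has a density (Condition 1), we prove the following.

1. If shocks have unique continuation from open sets, the posterior has the same closed form as for one lifetime (Theorem 4.1 and Corollary 4.2).
2. In that case, and under a positivity condition on the censoring, (1) is efficient and beta priors satisfy a Bernstein–von Mises theorem over bounded Donsker classes (Theorem 5.1). No entropy condition is imposed on the shocks or on the risk sets.
3. Without censoring, a beta prior with base measure $H$ is consistent at all $\Lambda_0\ll H$ if and only if, under $H$, a path determines the shocks that touch it (Theorem 6.1).

So a beta prior is either efficient at every truth that its base measure dominates, or inconsistent at one of them. The failure is not caused by lack of information, since the empirical survival function is always consistent for uncensored data.

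Several ingredients come from earlier work. Extremal functions on closed sets and their distribution are due to [5], and the associated tessellations are studied in [6]. The Markov property and variance identity for the hull of one Poisson process appear in [1, 17]. Recovering a parametric shock from a few of its values is used in [19]. Estimators that correct for hidden shocks are known for particular growth models and tessellations [3, 21]. When all shocks are observed, our posterior formula becomes the beta–Bernoulli conjugacy of [20]. To our knowledge, the three results above are new.

Section 2 introduces hitting scenarios for processes and asks when they are observable. Section 3 defines the priors and Section 4 derives the posterior. Section 5 contains the Bernstein–von Mises theorem, Section 6 the characterization of consistency and Section 7 a discussion. All proofs are in the Appendix.

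## 2. Min-id processes and their hitting scenarios

### 2.1. Censored min-id processes

Let $T$ be a compact metric space and let $\mathcal C$ be the space of continuous functions $T\to\mathbb R$ with the supremum norm. For $x:T\to[-\infty,\infty]$ put
$$R(x):=\{f\in\mathcal C\mid f(t)\le x(t)\text{ for some }t\in T\}.$$
A *barrier* is an upper semicontinuous function $x:T\to[-\infty,\infty)$. Constants are barriers, and so are functions that equal $-\infty$ outside a finite set.

An *exponent measure* is a Borel measure $\Lambda$ on $\mathcal C$ with $\Lambda(\mathcal C)=\infty$ and $\Lambda(R(\tau))<\infty$ for all $\tau\in\mathbb R$. Let $N$ be a Poisson random measure (PRM) with intensity $\Lambda$. The pointwise minimum $X$ of its atoms is a minimum of finitely many of them, so $X\in\mathcal C$. We write $X\sim\text{min-id}(\Lambda)$; see [10] for this representation. The survival function of $X$ is
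$$S_\Lambda(x):=P\big(X(t)>x(t)\text{ for all }t\big)=\exp\big(-\Lambda(R(x))\big).$$

A censoring time is a random continuous function $C:T\to(-\infty,\infty]$, independent of $N$. One observes
$$Z:=\min\{X,C\},\qquad \Delta(t):=\mathbf 1\{X(t)\le C(t)\},\quad t\in T.$$
The uncensored case is $C\equiv\infty$.

**Definition 2.1.** The *hitting scenario* $\xi$ is the finite set of atoms of $N$ that lie in $R(Z)$.

The cells $\{t\mid f(t)=Z(t)\}$, $f\in\xi$, cover exactly the set $\{\Delta=1\}$, so $\Delta$ is a function of $(Z,\xi)$. The cells play the role of the partition in [2, 5], and we keep the shocks along with them. We write $\xi(g)=\sum_{f\in\xi}g(f)$ and $\Lambda(g)=\int g\,d\Lambda$.

### 2.2. When a path determines its hitting scenario

The following condition replaces the assumption that a lifetime has a density.

**Condition 1.** There is a probability measure $\pi$ on $\mathcal C$ such that the exponent measure is absolutely continuous with respect to the image of $\pi(ds)\,du$ under the map $(s,u)\mapsto s+u$ from $\mathcal C\times\mathbb R$ to $\mathcal C$.

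The shape $s$ of a shock is not restricted. An exponent measure satisfying Condition 1 is diffuse, and every exponent measure it dominates also satisfies Condition 1.

**Definition 2.2.** An exponent measure is *resolvable* if, without censoring, $\xi$ is almost surely a measurable function of $X$. A Borel set $F\subset\mathcal C$ is *rigid* if any two of its members that agree on a non-empty open set are equal.

**Proposition 2.3.** *Let $\Lambda$ satisfy Condition 1.*

*(i) If $\Lambda$ is carried by a rigid set $F$, then under any censoring, almost surely,*
$$\xi=\{f\in F\mid f=Z\text{ and }\Delta=1\text{ on some non-empty open set}\}.\tag{2}$$
*The right-hand side is a measurable function of $(Z,\Delta)$. In particular, $\Lambda$ is resolvable.*

*(ii) If $\Lambda$ is resolvable and charges every non-empty open subset of $\mathcal C$, then it is carried by a rigid set.*

**Example 1 (Parametric and analytic shocks).** Let $T=[0,1]^k$. The paraboloids $u+|t-y|^2$, with $(u,y)\in\mathbb R\times\mathbb R^k$, form a rigid set. They generate Laguerre tessellations and, after the transformation $e^{-X}$, Smith's storm model. For $k\ge2$ the cones $u+|t-y|$ of the Johnson–Mehl growth model also form a rigid set.

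A nonparametric example, dense in $\mathcal C$, is the set of all $f\in\mathcal C$ that are real-analytic in the interior of $T$. It is Borel because, on any open ball, the bounds $|\partial^\alpha f|\le M^{|\alpha|+1}\alpha!$ for all $\alpha$ define a closed subset of $\mathcal C$.

**Example 2 (Gaussian shocks).** Let $T=[0,1]^k$ and let $W$ be a continuous centered Gaussian process with $W(0)=0$ and
$$\operatorname{Var}(W(t)-W(t'))=\int|e^{i\langle t-t',\lambda\rangle}-1|^2\varrho(\lambda)\,d\lambda$$
for an even spectral density $\varrho$. With $v(t)=\operatorname{Var}W(t)/2$, put
$$H_\varrho(\cdot):=\int_{\mathbb R}P(u+v+W\in\cdot)\,e^u\,du.$$
This is an exponent measure by Fernique's theorem, and it satisfies Condition 1. The process $e^{-X}$ is a Brown–Resnick process [13].

**Proposition 2.4.** *If $\int_{|\lambda|>1}e^{b|\lambda|}\varrho(\lambda)\,d\lambda<\infty$ for some $b>0$, then $H_\varrho$ is carried by a rigid set. If $\varrho(\lambda)\ge b\exp(-|\lambda|^\gamma)$ for some $b>0$ and $\gamma\in(0,1)$, then $H_\varrho$ is not resolvable.*

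## 3. NTR priors on a space of functions

**Definition 3.1.** Let $H$ be a diffuse exponent measure and let $\rho(dp\mid f)$ be a kernel on $(0,1)$ with $\int p\,\rho(dp\mid f)=1$. Let $(p_k,f_k)_k$ be the atoms of a PRM with intensity $\rho(dp\mid f)H(df)$. The *NTR prior* with base measure $H$ is the law of
$$\mu=\sum_k-\log(1-p_k)\,\delta_{f_k}.\tag{3}$$
The *beta prior* with concentration $c>0$ is the case $\rho(dp\mid f)=c\,p^{-1}(1-p)^{c-1}dp$.

By Campbell's theorem, $\mu$ is almost surely an exponent measure and $\mathbb E\,S_\mu(x)=S_H(x)$. Thus $\text{min-id}(H)$ is the prior guess. For barriers $x_1\le\dots\le x_K$, the variables
$$S_\mu(x_1),\ S_\mu(x_2)/S_\mu(x_1),\ \dots,\ S_\mu(x_K)/S_\mu(x_{K-1})$$
depend on $\mu$ over disjoint sets and are therefore independent. This is Doksum's neutrality. If $T$ is a single point we recover the classical priors, and if $T$ is finite we recover priors of the type considered in [2].

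## 4. Posterior distribution

Given $\mu$, let $X_1,\dots,X_n$ be i.i.d. $\text{min-id}(\mu)$. Let $(C_1,\dots,C_n)$ be independent of $\mu$ and of all shocks. The data are $(Z_j,\Delta_j)_{j\le n}$, and the hitting scenarios are $\xi_1,\dots,\xi_n$. Define
$$Y(f):=\#\{j\mid f\in R(Z_j)\},\qquad d(f):=\#\{j\mid f\in\xi_j\}.$$

**Theorem 4.1.** *Under an NTR prior, conditionally on $(Z_j,\xi_j)_{j\le n}$,*
$$\mu\sim\bar\mu+\sum_{f:\,d(f)\ge1}-\log(1-p_f)\,\delta_f.\tag{4}$$
*The terms are independent. The measure $\bar\mu$ has the form (3) with intensity $(1-p)^{Y(f)}\rho(dp\mid f)H(df)$. The law of $p_f$ is proportional to $p^{d(f)}(1-p)^{Y(f)-d(f)}\rho(dp\mid f)$.*

The posterior is the mixture of (4) over the conditional law of the hitting scenarios given the data. Proposition 2.3 removes the mixture.

**Corollary 4.2.** *If $H$ satisfies Condition 1 and is carried by a rigid set, then (4), with the $\xi_j$ computed by (2), is a version of the posterior.*

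For the beta prior, $p_f\sim\text{Beta}(d(f),c+Y(f)-d(f))$. With independent standard exponential variables $e_{f,i}$, formula (4) becomes
$$\mu\sim\bar\mu+\sum_f\sum_{i=1}^{d(f)}\frac{e_{f,i}}{c+Y(f)-i}\,\delta_f.\tag{5}$$
The concentration is updated to $c+Y$ and the base measure to $(cH+\sum_j\xi_j)/(c+Y)$, exactly as in [11].

The general posterior decomposition of [2] also extends to censored processes.

**Proposition 4.3.** *Suppose that $\mu=\alpha+\sum_k\eta_k$ is almost surely an exponent measure, where $\alpha$ is deterministic and the measures $\eta_k$ are the atoms of a PRM with $\sigma$-finite intensity $\nu$. Given the data, $\mu$ is the sum of two independent terms. One is infinitely divisible with characteristics $(\alpha,e^{-\eta(Y)}\nu(d\eta))$. The other is a sum of finitely many of the $\eta_k$.*

## 5. A Bernstein–von Mises theorem

Now let $(X_j,C_j)$ be i.i.d., with $X_j\sim\text{min-id}(\Lambda_0)$ for a fixed $\Lambda_0$. Write $S_0=S_{\Lambda_0}$ and $r(f):=P(f\in R(Z_1))$. The estimator (1) is $\hat\Lambda(g)=\sum_j\xi_j(g/Y)$.

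**Condition 2.** The level $\tau\in\mathbb R$ satisfies $\Lambda_0(R(\tau))>0$ and $\inf_tP(C_1(t)\ge\tau)>0$.

This condition concerns one site at a time. It allows every subject to be censored below $\tau$ on most of $T$. Put $E:=R(\tau)$ and $Q:=\Lambda_0(\cdot\cap E)/\Lambda_0(E)$.

**Theorem 5.1.** *Consider a beta prior. Let $H$ and $\Lambda_0$ satisfy Condition 1, let Condition 2 hold, and assume one of the following:*

*(a) $H$ and $\Lambda_0$ are carried by a common rigid set, and the posterior is the version in Corollary 4.2;*

*(b) there is no censoring, $H$ is resolvable and $\Lambda_0\ll H$.*

*Let $\mathcal G$ be a countable, uniformly bounded, $Q$-Donsker class of Borel functions that vanish outside $E$. Let $\mathbb W$ be the centered Gaussian process with*
$$\mathbb E\,\mathbb W(g)\mathbb W(g')=\int_E\frac{gg'}{r}\,d\Lambda_0.\tag{6}$$

*(i) $\sqrt n(\hat\Lambda-\Lambda_0)$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight version of $\mathbb W$. Each $\hat\Lambda(g)$ is asymptotically efficient in the model in which $\Lambda$ ranges over the exponent measures equivalent to $\Lambda_0$, even if the censoring law is known.*

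*(ii) The bounded Lipschitz distance on $\ell^\infty(\mathcal G)$ between the posterior law of $\sqrt n(\mu-\hat\Lambda)$ and the law of $\mathbb W$ tends to zero in probability.*

In case (a), $\Lambda_0$ may be singular with respect to $H$. For instance, a single prior on analytic shocks serves every truth with analytic shocks that satisfies Condition 1.

**Corollary 5.2.** *In the setting of Theorem 5.1, let $\mathcal X$ be a countable class of barriers $x\le\tau$ such that the sets $R(x)$ form a $Q$-Donsker class. Put $\hat S(x):=\exp(-\hat\Lambda(R(x)))$. Then $\sqrt n(\hat S-S_0)$ converges weakly in $\ell^\infty(\mathcal X)$ to $-S_0(x)\mathbb W(\mathbf 1_{R(x)})$, and the posterior law of $\sqrt n(S_\mu-\hat S)$ has the same limit in probability. If $S_0\not\equiv1$ on $\mathcal X$, uniform credible bands centered at $\hat S$ have asymptotically their nominal coverage.*

The Donsker assumption always holds for barriers supported on a fixed finite set of sites, since complements of orthants form a VC class. If the shocks lie in a finite-dimensional vector space, the same is true of barriers with a bounded number of arbitrary sites.

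**Remark 5.3.** The gain over the empirical survival function can be large. Without censoring, put $m=\Lambda_0(R(\tau))$ and $s=\inf_tP(X(t)>\tau)$. Since $r\ge s$ on $E$, the asymptotic variance of $\hat S(\tau)$ is at most $e^{-2m}m/s$. That of the empirical estimator is $e^{-2m}(e^m-1)$. For a stationary model on a growing domain, $s$ stays fixed, so the ratio is exponentially small in $m$.

## 6. A characterization of the consistent beta priors

In this section the data are uncensored. We call a prior *consistent* at $\Lambda_0$ if, for every barrier $x$ and every $\epsilon>0$, the posterior probability of $\{|S_\mu(x)-S_0(x)|>\epsilon\}$ tends to zero in probability. When $\Lambda_0\ll H$, the law of the sample is dominated by the prior predictive law, so the choice of a version of the posterior is irrelevant.

**Theorem 6.1.** *Let $H$ satisfy Condition 1 and let $c>0$. For the beta prior with these parameters and uncensored data, the following are equivalent.*

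*(i) $H$ is resolvable.*

*(ii) The prior is consistent at every exponent measure $\Lambda_0\ll H$.*

*(iii) For every exponent measure $\Lambda_0\ll H$ and every barrier $x$, the posterior of $S_\mu(x)$ contracts around $S_0(x)$ at rate $n^{-1/2}$.*

*If $H$ charges every non-empty open subset of $\mathcal C$, they are also equivalent to:*

*(iv) $H$ is carried by a rigid set.*

The difficult implication is (ii) $\Rightarrow$ (i). As in Pruitt's example [8], the idea is that hidden parts of shocks are filled in from the prior guess. Here, however, the posterior can also glue pieces of different paths into one shock, and we have no usable formula for the resulting mixture. We show that consistency itself forces such gluing to be rare for a suitable truth. We then compare two explanations of a single path.

**Corollary 6.2.** *For uncensored data, the beta prior with base measure $H_\varrho$ and $\varrho(\lambda)=\exp(-|\lambda|^\gamma)$, $\gamma>0$, is consistent at every $\Lambda_0\ll H_\varrho$ if and only if $\gamma\ge1$. For Matérn spectral densities of any smoothness, and for fractional Brownian shocks with Hurst index in $(0,1)$, it is inconsistent at some $\Lambda_0\ll H_\varrho$.*

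This follows directly from Theorem 6.1 and Propositions 2.3 and 2.4.

## 7. Discussion and outlook

The classical beta process theory does not need a totally ordered time axis. For uncensored min-id processes under Condition 1, it needs exactly that the visible shocks can be read from the data. For one lifetime this is automatic. For a process it is a property of the base measure, and with full support it amounts to unique continuation.

Our results assume exactly observed paths. Recovering a cone or a paraboloid from its cell is a finite-dimensional problem, but analytic continuation is unstable, and we make no claim about noisy or discretized records. The asymptotic results concern beta priors only. Theorem 6.1 produces one truth at which a non-resolvable prior fails. Whether such a prior fails at every truth equivalent to its base measure remains open.

## Appendix: Proofs

### A lemma on touching points

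The following lemma is the argument of [5], applied to several censored envelopes at once.

Let $\Phi$ be a PRM, viewed as a random set, with diffuse $\sigma$-finite intensity $m$ on a standard Borel space. Suppose that each point $w$ measurably carries $f_1^w,\dots,f_n^w\in\mathcal C\cup\{\infty\}$. Suppose also that, for each $j$, the image of $m$ under $w\mapsto f_j^w$, restricted to $\mathcal C$, is an exponent measure. Fix censoring functions $c_1,\dots,c_n$. For a set $\varphi$ of points put
$$z_j(\varphi):=\min\Big\{c_j,\inf_{w\in\varphi}f_j^w\Big\},\qquad D(\varphi):=\{w\mid f_j^w\in R(z_j(\varphi))\text{ for some }j\}.$$
Let $\Phi^+:=\Phi\cap D(\Phi)$.

**Lemma A.1.** *The set $\Phi^+$ is finite and $z_j(\Phi^+)=z_j(\Phi)$ for all $j$. For measurable $G\ge0$, with $\varphi=\{w_1,\dots,w_k\}$,*
$$\mathbb E\,G(\Phi^+,\Phi\setminus\Phi^+)=\sum_{k\ge0}\frac1{k!}\int\mathbf 1\{\varphi\subset D(\varphi)\}\,e^{-m(D(\varphi))}\,\mathbb E\,G(\varphi,\Phi\setminus D(\varphi))\,m^{\otimes k}(dw).\tag{7}$$

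*Proof.* Almost surely each $z_j(\Phi)$ is bounded above, and for every $\tau$ only finitely many points have $f_j^w\in R(\tau)$. So $\Phi^+$ is finite, the infima are attained, and $z_j(\Phi^+)=z_j(\Phi)$.

A finite set $\varphi\subset\Phi$ equals $\Phi^+$ if and only if $\varphi\subset D(\varphi)$ and $\Phi\setminus\varphi$ avoids $D(\varphi)$. Necessity follows from the previous paragraph. Sufficiency holds because points outside $D(\varphi)$ change no $z_j(\varphi)$. Now sum over the finite subsets of $\Phi$, apply the multivariate Mecke equation [18, Theorem 4.4], and use the independence of $\Phi$ on $D(\varphi)$ and its complement. $\square$

For $n=1$ and $m=\Lambda$ diffuse, (7) gives the law $P_\Lambda$ of $(C,\xi)$. If $\Lambda'=h\Lambda$ is another exponent measure, it follows that
$$\frac{dP_{\Lambda'}}{dP_\Lambda}=\prod_{f\in\xi}h(f)\,\exp\Big(\int_{R(Z)}(1-h)\,d\Lambda\Big).\tag{8}$$

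### Proof of Proposition 2.3

For fixed $s,z\in\mathcal C$, exactly one $u$ satisfies $\min_T(s+u-z)=0$. So Condition 1 gives $\Lambda\{f\mid\min_T(f-z)=0\}=0$.

For an atom $f$ of $N$, let $Z^f$ be the minimum of $C$ and of all other atoms. By the Mecke equation, almost surely no atom has $\min_T(f-Z^f)=0$. Members of $\xi$ have $\min_T(f-Z^f)\le0$. Hence Condition 1 alone implies that, almost surely,
$$\text{every }f\in\xi\text{ lies strictly below }C\text{ and all other atoms on some non-empty open set.}\tag{9}$$

(i) By (9), $\xi$ is contained in the right-hand side of (2). Conversely, let $f\in F$ satisfy $f=Z$ and $\Delta=1$ on a non-empty open set $U$. The finitely many closed cells cover $U$, so one of them contains a non-empty open subset of $U$. There $f$ agrees with a member of $\xi\subset F$, and by rigidity it equals that member.

For measurability, let $U$ run through a countable base of non-empty open sets. Restriction to $\bar U$ is continuous and injective on $F$. By the Lusin–Souslin theorem [14, Corollary 15.2], it has a Borel image and a Borel inverse. Since $\{\Delta=1\}$ is closed, the event that $\Delta=1$ on $U$ depends on countably many sites.

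(ii) Let $\Lambda_1$ be a probability measure equivalent to $\Lambda$. Suppose that for each basic open set $U$ there is a Borel map $\psi_U$ with $f=\psi_U(f|_{\bar U})$ for $\Lambda_1$-almost every $f$. Then the set on which all these identities hold is rigid and carries $\Lambda$.

Otherwise, there are $U$ and $f,f'\sim\Lambda_1$, conditionally independent given their common restriction to $\bar U$, with $P(f\ne f')>0$. In particular $U\neq T$. Choose $b$ such that the event $\{f\ne f',\ \|f\|<b,\ \|f'\|<b\}$ has positive probability, and fix $t_0\in U$. The set
$$\Big\{g\in\mathcal C\ \Big|\ g(t_0)>b,\ \max_{T\setminus U}g<-b\Big\}$$
is open and non-empty, so an independent $g\sim\Lambda_1$ belongs to it with positive probability.

On the intersection of these events, $\{f,g\}$ and $\{f',g\}$ are different sets with the same envelope, and all their members touch it. By (7), an almost sure identity $\xi=\psi(X)$ would apply to both sets. So $\Lambda$ is not resolvable. $\square$

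### Proof of Proposition 2.4

In the first case, $z\mapsto e^{i\langle z,\cdot\rangle}-1$ is a holomorphic $L^2(\varrho)$-valued function on $\{|\operatorname{Im}z|<b/2\}$. Near each point, $W$ therefore has a power series that converges absolutely in $L^2(P)$, and hence almost surely. So $W$ and $v$ are real-analytic, and Example 1 applies.

In the second case fix $\gamma'\in(\gamma,1)$. There is a non-zero, compactly supported $h\ge0$ with $|\hat h(\lambda)|\le Ke^{-|\lambda|^{\gamma'}}$ for some $K$, namely a Gevrey bump function. All its translates and dilates satisfy $\int|\hat h|^2/\varrho<\infty$. After subtracting their value at $0$, they thus belong to the Cameron–Martin space of $W$.

These translates and dilates span a dense subspace of $\mathcal C$, because the dilates form an approximate identity after normalization. Hence $H_\varrho$ charges every non-empty open set.

Now take such a bump $h$ with support in the interior of $T$. By the Cameron–Martin theorem, translation by $h$ preserves $H_\varrho$-null sets. Any Borel set carrying $H_\varrho$ therefore contains a pair $f$, $f+h$, and is not rigid. Apply Proposition 2.3(ii). $\square$

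### Proof of Theorem 4.1

Condition on the $C_j$. Given $\mu$, the shock $f_k$ occurs in subject $j$ with probability $p_k$, independently over $j$ and $k$. Mark $(p_k,f_k)$ with the vector $b_k\in\{0,1\}^n$ of these occurrences. The marked process $\Phi$ is a PRM with intensity
$$p^{|b|}(1-p)^{n-|b|}\rho(dp\mid f)H(df).$$
Apply Lemma A.1 with $f_j^w=f$ if $b_j=1$ and $f_j^w=\infty$ otherwise.

Given $\Phi^+$, the remaining points form a PRM on the set where $b_j=0$ for all $j$ with $f\in R(Z_j)$. Summing over $b$ gives the intensity of $\bar\mu$.

Write $\Phi^+=\{(p_l,f_l,b_l)\}_l$ and $J_l=\{j\mid b_{lj}=1,\ f_l\in R(Z_j)\}$. The $f_l$ are distinct because $H$ is diffuse. So the family $(f_l,J_l)_l$ carries the same information as $(\xi_j)_j$, and together with the $C_j$ it determines the $Z_j$.

The marks compatible with this family are those with $b_{lj}=1$ for $j\in J_l$, with $b_{lj}=0$ for the other $j$ such that $f_l\in R(Z_j)$, and with arbitrary remaining entries. The indicator and the exponential in (7) depend only on the family. Summing (7) over the compatible marks leaves
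$$\prod_l p_l^{d(f_l)}(1-p_l)^{Y(f_l)-d(f_l)}\rho(dp_l\mid f_l)$$
as the only factor that involves the $p_l$. This proves (4) given $(C_j,\xi_j)_j$. The resulting law depends only on $(Z_j,\xi_j)_j$, which proves the theorem. $\square$

### Proof of Corollary 4.2

Under the prior, the distinct shocks of one subject form a PRM with intensity $H$. By Proposition 2.3(i), $(Z_j,\Delta_j)$ and $(Z_j,\xi_j)$ are almost surely functions of each other. Apply Theorem 4.1. $\square$

### Proof of Proposition 4.3

Mark each $\eta_k$ with the envelopes of $n$ independent PRMs with intensity $\eta_k$, where an empty envelope is $\infty$. For each $j$, add an independent PRM with intensity $\alpha$, whose points carry their own function in position $j$ and $\infty$ elsewhere. Independent uniform labels make the total intensity diffuse.

The $j$th envelope of the resulting PRM is $X_j$. The assumptions of Lemma A.1 hold because $X_j$ is finite and $P(X_j>\tau)>0$ for all $\tau$. Given $\Phi^+$ and the $C_j$, the $\eta_k$ outside $\Phi^+$ form a PRM with intensity
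$$\prod_je^{-\eta(R(Z_j))}\nu(d\eta)=e^{-\eta(Y)}\nu(d\eta).$$
The data are a function of $\Phi^+$ and the $C_j$, and this intensity depends only on the data. So, given the data, this PRM is independent of the finite set $\Phi^+$. $\square$

### Proof of Theorem 5.1

The scenario $\xi_j$ is the same function of the data under the truth as under the prior. This follows from Proposition 2.3(i) in case (a) and from (8) in case (b). So the posterior is (5). That its version is irrelevant in case (b) is shown in Step 1 of the proof of Theorem 6.1. On $E$ we have
$$r\ge r_0:=S_0(\tau)\inf_tP(C_1(t)\ge\tau)>0.$$
We may assume $0\in\mathcal G$.

*Step 1: scores.* For a bounded Borel function $h$ that vanishes outside $E$, put
$$M(h):=\xi(h)-\Lambda_0(h\mathbf 1_{R(Z)}).$$
By (8), the path $\Lambda_s=(1+sh)\Lambda_0$ has likelihood ratio
$$L_s=\prod_{f\in\xi}(1+sh(f))\,\exp\big(-s\Lambda_0(h\mathbf 1_{R(Z)})\big),$$
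which is a function of the data. For small $|s|$, the first two derivatives of $L_s$ and of $\sqrt{L_s}$ are bounded by $K^{1+N(E)}$ for a constant $K$. This bound has all moments. So the path is differentiable in quadratic mean, with score $M(h)$.

Differentiating $\mathbb E L_s=1$ at zero once gives $\mathbb EM(h)=0$, and twice gives $\mathbb EM(h)^2=\mathbb E\,\xi(h^2)$. By polarization,
$$\mathbb E\,\xi(h)=\Lambda_0(hr),\qquad \mathbb E\,M(h)M(h')=\Lambda_0(hh'r).\tag{10}$$
The same argument applies with any larger level in place of $\tau$. In particular,
$$\mathbb E\,M(g/r)M(h)=\Lambda_0(gh)=\partial_s\Lambda_s(g)|_{s=0}.$$
Since $M(g/r)$ is itself a score, it is the efficient influence function for $\Lambda(g)$. Its covariance is (6).

*Step 2: a maximal inequality.* Let $\|\cdot\|_b$ denote the supremum over all $g-g'$ with $g,g'\in\mathcal G$ and $Q((g-g')^2)<b^2$. Let $f_i$ be i.i.d. with law $Q$. Let $\varepsilon_i$ be i.i.d., independent of the $f_i$, and either Rademacher variables or differences of two independent standard exponentials. Put
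$$\omega_k(b):=k^{-1/2}\,\mathbb E\Big\|\sum_{i\le k}\varepsilon_i\delta_{f_i}\Big\|_b,\qquad\omega_0:=0.$$
A bounded $Q$-Donsker class is totally bounded in $L^2(Q)$, and satisfies $\sup_{k,b}\omega_k(b)<\infty$ and $\lim_{b\to0}\limsup_k\omega_k(b)=0$ [24, Lemma 2.3.11 and Theorem 2.9.2].

List all shocks of subject $j$ in $E$, hidden or not, in random order as $f_{j1},f_{j2},\dots$. Their number is Poisson, and given this number they are i.i.d. with law $Q$. Let $\theta_{jl}\in[-1,1]$ be any measurable functions of all the shocks and censoring times. Let the multipliers $\varepsilon_{jl}$ be independent of those, and for each $l$ i.i.d. in $j$ as above.

Apply the contraction principle conditionally, for each $l$ separately. This gives
$$n^{-1/2}\,\mathbb E\Big\|\sum_{j,l}\varepsilon_{jl}\theta_{jl}\delta_{f_{jl}}\Big\|_b\le\sum_{l\ge1}\mathbb E\big[(k_l/n)^{1/2}\omega_{k_l}(b)\big],\tag{11}$$
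where $k_l$ counts the subjects with at least $l$ shocks in $E$. It is binomial with a success probability $q_l$, and $\sum_l\sqrt{q_l}<\infty$. So (11) is bounded, and it tends to zero as $n\to\infty$ and then $b\to0$.

Let $V_n$ and $V$ be the restrictions to $E$ of $n^{-1}\sum_j\xi_j$ and of its mean $r\Lambda_0$. Symmetrize and use (11) with $\varepsilon_{jl}=\varepsilon_j$. For every bounded Borel $\phi$, the process $g\mapsto\sqrt n(V_n-V)(g\phi)$ is then bounded in probability and asymptotically equicontinuous on $\mathcal G$.

*Step 3: linearization.* For a bounded measurable kernel $a(f,z)$, put
$$\bar a_n(f):=n^{-1}\sum_j\big(a(f,Z_j)-\mathbb E\,a(f,Z_1)\big),$$
and let $\|a\|_2^2=\int\mathbb E\,a(f,Z_1)^2\,V(df)$. When $f\in\xi_j$, we separate the $j$th summand and condition on subject $j$. This yields
$$\mathbb E\,V_n(\bar a_n^2)\le\frac{2\|a\|_2^2}{n}+\frac{8\|a\|_\infty^2V(E)}{n^2},\qquad \mathbb E\,V(\bar a_n^2)\le\frac{\|a\|_2^2}{n}.\tag{12}$$
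For $a(f,z)=\mathbf 1\{f\in R(z)\}$ we have $\bar a_n=r_n-r$, where $r_n:=Y/n$.

Let $\Omega_n$ be the event that $r_n(f)\ge r_0/2$ for all $f\in E\cap\bigcup_j\xi_j$. The same conditioning and Hoeffding's inequality give $P(\Omega_n^c)\le nV(E)e^{-nr_0^2/2}\to0$.

Let $M_j$ be $M$ evaluated at subject $j$. Expanding $1/r_n$ in $\hat\Lambda(g)=V_n(g/r_n)$ gives the identity
$$\hat\Lambda(g)-\Lambda_0(g)=\frac1n\sum_jM_j(g/r)-(V_n-V)\Big(\frac{g(r_n-r)}{r^2}\Big)+V_n\Big(\frac{g(r_n-r)^2}{r^2r_n}\Big).\tag{13}$$
By (12), the last term is $O_P(1/n)$ on $\Omega_n$, uniformly in $g$.

For the middle term, fix $\epsilon>0$ and write
$$\mathbf 1\{f\in R(z)\}=\sum_{i\le q}\phi_i(f)\psi_i(z)+a'(f,z),$$
with bounded $\phi_i,\psi_i$ and $\|a'\|_2\le\epsilon$. Each product contributes a centered average of the $\psi_i(Z_j)$ times $(V_n-V)(g\phi_i/r^2)$. By Step 2 this is $O_P(1/n)$, uniformly in $g$.

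The contribution of $a'$ is at most a constant times $(V_n+V)(|\bar a_n'|)$. By (12) and the Cauchy–Schwarz inequality, its mean is at most $K\epsilon n^{-1/2}+O(1/n)$, with $K$ independent of $\epsilon$. Hence the middle term of (13) is $o_P(n^{-1/2})$, uniformly in $g$.

The first term of (13), multiplied by $\sqrt n$, equals
$$\sqrt n(V_n-V)(g/r)-\sqrt n\,V\big(g(r_n-r)/r^2\big).$$
Its first part is asymptotically equicontinuous by Step 2, and its second part by (12) and the Cauchy–Schwarz inequality. Its finite-dimensional laws converge to those of $\mathbb W$ by (10). This proves the weak convergence in (i).

Finally, $\hat\Lambda(g)$ is asymptotically linear with the efficient influence function, so it is efficient [23, Lemma 25.23].

*Step 4: the posterior.* Since $\Lambda_0$ is diffuse, almost surely $d(f)=1$ for every observed shock. The posterior mean of $\bar\mu(E)$ is
$$\int_Ec\sum_{i\ge0}(c+Y+i)^{-2}\,dH\le\int_E\frac{c+1}{c+Y}\,dH.$$
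Its expectation is $O(1/n)$, because $Y(f)$ is binomial with success probability at least $r_0$. On $\Omega_n$, replacing $Y$ by $c+Y-1$ in $\hat\Lambda$ costs $O_P(1/n)$. Therefore, by (5),
$$\sqrt n(\mu-\hat\Lambda)(g)=n^{-1/2}\sum_j\sum_{f\in\xi_j}(e_{f,1}-1)\,\theta(f)g(f)+o_P(1),\qquad\theta:=\frac{n}{c+Y-1},$$
uniformly in $g$. On $\Omega_n$ and for large $n$, we have $\theta\le4/r_0$ at the observed shocks in $E$.

The conditional covariance of the main term is $V_n(gg'\theta^2)$. By (12) and the law of large numbers, it tends in probability to $V(gg'/r^2)$, which is (6). Lyapunov's theorem gives conditional convergence of the finite-dimensional laws in probability.

By Jensen's inequality, we may replace $e_{f,1}-1$ by a difference of two exponentials when bounding the expected modulus of continuity. Then (11) gives asymptotic equicontinuity in mean on $\Omega_n$. Approximating $\mathcal G$ by finite $L^2(Q)$-nets proves (ii). $\square$

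### Proof of Corollary 5.2

The function $y\mapsto e^{-y}$ has a bounded second derivative on $[0,\infty)$, so both limits follow from Theorem 5.1 by Taylor expansion. The norm of a tight, centered, non-zero Gaussian element has a continuous distribution function, strictly increasing on $(0,\infty)$. Hence the posterior quantiles of $\sqrt n\|S_\mu-\hat S\|_\infty$ converge in probability to the quantiles of the limit law of $\sqrt n\|\hat S-S_0\|_\infty$. $\square$

### Proof of Theorem 6.1

Every barrier is bounded above. So (i) implies (iii), by Theorem 5.1(b) applied to a single function. Clearly (iii) implies (ii), and the statement about (iv) is Proposition 2.3.

We now assume that $H$ is not resolvable, and construct $\Lambda_0\ll H$ at which the prior is inconsistent. Let $K(x,\cdot)$ be a regular conditional law of $\xi$ given $X=x$ under $P_H$.

*Step 1: one scenario given the others.* Fix $j$, and let $Y'$ and $d'$ be the counts computed without subject $j$. By Theorem 4.1, given the other scenarios $\xi_{-j}$, the shocks of subject $j$ consist of two independent parts. The first is a PRM with intensity $cH/(c+Y')$. The second contains each old shock $f$ independently with probability $d'(f)/(c+Y'(f))<1$.

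Call $\xi_j$ *fresh* if it is disjoint from the other scenarios. It is fresh and equal to $\varphi$ exactly when the Poisson part has hitting scenario $\varphi$ and no selected old shock lies in $R(\min\varphi)$. By (8), the fresh part of its conditional law is
$$q(\min\varphi)\,w(\varphi)\,P_H(d\varphi),\qquad w(\varphi):=\prod_{f\in\varphi}\frac{c}{c+Y'(f)},$$
where $q$ is a positive function that depends on $\xi_{-j}$.

This has two consequences. First, by induction, $P_H^{\otimes n}$ is dominated by the prior law of $(\xi_1,\dots,\xi_n)$. By (8), so is $P_{\Lambda_0}^{\otimes n}$ whenever $\Lambda_0\ll H$. Second, disintegrating with respect to $X_j=\min\xi_j$ gives, for every measurable set $B$ of scenarios,
$$P(\xi_j\in B,\ \xi_j\text{ fresh}\mid X_j,\xi_{-j})=\beta_j\int_Bw(\varphi)\,K(X_j,d\varphi),\tag{14}$$
where $\beta_j=\beta_j(X_j,\xi_{-j})\ge0$ does not depend on $B$.

*Step 2: two explanations of one path.* Under $P_H$, draw $\xi$ and $\xi'$ independently from $K(X,\cdot)$. They differ with positive probability. By symmetry, there is $k$ such that the event $\{\xi\ne\xi',\ |\xi'|\le|\xi|=k\}$ has positive probability.

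By (9), each member of $\xi$ is strictly the lowest at some site of a fixed countable dense subset of $T$. In particular, no proper subset of $\xi$ has envelope $X$. So on this event $\xi'$ has a member outside $\xi$, and finitely many sites separate that member from the members of $\xi$.

Choosing from countably many possibilities, we find sites $t_1,\dots,t_k$, numbers $x_1,\dots,x_k\le\tau$, and a set
$$A=\{f\mid a_m<f(t_m')\le b_m\text{ for }m=1,\dots,m_0\}\subset E:=R(\tau)$$
with the following property. Put
$$U_i:=\{f\notin A\mid f(t_i)\le x_i,\ f(t_l)>x_l\text{ for all }l\ne i,\ \max_Tf\le\tau\},$$
$$B:=\{\varphi\mid|\varphi|\le k,\ \varphi\cap A\ne\emptyset\}.$$
Then, with positive probability, $\xi$ consists of one member of each $U_i$ and $\xi'\in B$.

Almost surely $K(X,B)>0$ on $\{\xi'\in B\}$. By (7), the set
$$G:=\{(f_1,\dots,f_k)\in U_1\times\dots\times U_k\mid K(\min_if_i,B)>0\}$$
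therefore has positive $H^{\otimes k}$-measure. Removing an $H$-null set from the $U_i$, we may assume that the density of $H$ in Condition 1 is positive on them.

*Step 3: the truth.* The preimage of $G$ in $(\mathcal C\times\mathbb R)^k$ has positive measure under $(\pi(ds)\,du)^{\otimes k}$. Approximation by finite unions of boxes gives a box $\prod_i(\Sigma_i\times I_i)$ in which this preimage has relative measure at least $1/2$. Here the $I_i$ are dyadic intervals of a common length $\ell$. Choose $\eta>0$ with
$$10k\eta/\ell\le e^{-k}/6.\tag{15}$$
Partition each $\Sigma_i$ into countably many sets of diameter less than $\eta$. One of the resulting boxes still has relative measure at least $1/2$. So we may assume $\operatorname{diam}\Sigma_i<\eta$, without changing $\ell$.

Let $\Lambda_i$ be the law of $s+u$ under the normalized measure on $\Sigma_i\times I_i$, restricted to $U_i$. It has the following properties.

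- $\Lambda_i\ll H$, its mass $\lambda_i$ is at most $1$, and $(\Lambda_1\otimes\dots\otimes\Lambda_k)(G)\ge1/2$.
- Under $\Lambda_i$, the value $f(t_i)$ is bounded and has a Lebesgue density of at most $1/\ell$.
- There is $s_i\in\mathcal C$ with $\|f-f(t_i)-s_i\|<2\eta$ for $\Lambda_i$-almost every $f$.

Define the exponent measure
$$\Lambda_0:=\sum_{i=1}^k\Lambda_i+H(\cdot\setminus E)\ll H.$$

Let $\mathcal R$ be the ring generated by the sets $R(x)$, for barriers $x$. Let $\Gamma_i\in\mathcal R$ be the union of the sets
$$\{f\mid f(t_i)\le x_i,\ \ f(t_l)>x_l\text{ for all }l\ne i,\ \ m\eta<f(t_i)\le(m+1)\eta,\ \ f>s_i+(m-2)\eta\text{ on }T\}$$
over a finite set of integers $m$ large enough that $\Gamma_i$ carries $\Lambda_i$. The $\Gamma_i$ are disjoint subsets of $E$, and
$$f>s_i+f(t_i)-3\eta\ \text{ on }T\qquad\text{for all }f\in\Gamma_i.\tag{16}$$
With $\Gamma=\bigcup_i\Gamma_i$, the sets $A$ and $E\setminus\Gamma$ belong to $\mathcal R$ and are $\Lambda_0$-null.

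*Step 4: consistency limits the number of incidences.* Suppose that the prior is consistent at $\Lambda_0$. Draw $X_1,\dots,X_n$ from $\text{min-id}(\Lambda_0)$, and then draw $(\mu,\xi_1,\dots,\xi_n)$ from the posterior. From now on $\xi_j$ denotes this posterior draw, not the true scenario. By Step 1, identities that hold almost surely under the prior also hold almost surely under this joint law.

Since $R(x)\cup R(y)=R(\max\{x,y\})$, the indicator of any $D\in\mathcal R$ is a linear combination of indicators of sets $R(x)$. So $\mu(D)\to\Lambda_0(D)$ in probability for all $D\in\mathcal R$.

An *incidence* is a pair $(j,f)$ with $f\in\xi_j$. Let $I(D)$ count the incidences with $f\in D$. By (5), we may assume that
$$\mu\ge\sum_{(j,f)}\frac{e_{jf}}{c+Y(f)}\,\delta_f,\tag{17}$$
with i.i.d. standard exponentials $e_{jf}$ that are independent of the scenarios. Since $Y\le n$, the law of large numbers gives
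$$I(A)=o_P(n),\qquad I(E\setminus\Gamma)=o_P(n).\tag{18}$$

For each pair $(j,i)$ with $X_j(t_i)\le x_i$, select measurably one $f\in\xi_j$ with $f(t_i)=X_j(t_i)$. Call $(j,f)$ *principal* if $f\in\Gamma_i$. If $f\notin\Gamma_i$, then $f\in E\setminus\Gamma$, because $f(t_i)\le x_i$ excludes the other $\Gamma_l$. By (18), all but $o_P(n)$ of these pairs yield principal incidences. Different pairs yield different ones, since the $\Gamma_i$ are disjoint. Call every other incidence with $f\in E$ *surplus*, and let $I^*$ be their number.

We next bound $Y(f)$ for a principal incidence that comes from $(j,i)$. Suppose that $X_{j'}(t_i)\le X_j(t_i)-5\eta$. The true shock $g$ that attains $X_{j'}(t_i)$ comes from $\Lambda_i$, since the rest of $\Lambda_0$ has no mass on $\{g(t_i)\le x_i\}$. By (16),
$$X_{j'}\le g\le s_i+g(t_i)+2\eta\le s_i+f(t_i)-3\eta<f\quad\text{on }T.$$
So $f$ is not at risk in subject $j'$. Therefore
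$$Y(f)\le n\bar F_{n,i}\big(X_j(t_i)-5\eta\big),$$
where $\bar F_{n,i}$ is the empirical survival function at the site $t_i$.

Let $\bar F_i=1-F_i$ be the true survival function at $t_i$. On $(-\infty,x_i]$ it is at least $e^{-1}$ and has hazard rate at most $1/\ell$. Its cumulative hazard at $x_i$ is $\lambda_i$.

After inserting the bound on $Y$, the principal terms in (17) are at most $kn$ in number and have weights that are uniformly $O_P(1/n)$. By Chebyshev's inequality for the $e_{jf}$, the Glivenko–Cantelli theorem and the law of large numbers, they contribute to $\mu(E)$ at least
$$\sum_i\int_{-\infty}^{x_i}\frac{dF_i(u)}{\bar F_i(u-5\eta)}-o_P(1)\ \ge\ e^{-5\eta/\ell}\sum_i\lambda_i-o_P(1).$$
The surplus terms contribute at least a sum of $I^*$ standard exponentials divided by $n+c$. Since $\mu(E)\to\sum_i\lambda_i\le k$, we conclude that
$$I^*/n\le5k\eta/\ell+o_P(1).\tag{19}$$

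*Step 5: many scenarios are fresh.* With probability at least $e^{-k}/2$, a subject has exactly one true shock from each $\Lambda_i$ and these form a tuple in $G$. Its path is then their minimum, since all its other shocks exceed $\tau$ everywhere. Hence there is $\kappa>0$ such that each index belongs to
$$J:=\{j\mid K(X_j,B)\ge\kappa,\ \max_TX_j\le\tau,\ X_j(t_i)\le x_i\text{ for all }i\}$$
with probability at least $e^{-k}/3$. For $j\in J$, every member of $\xi_j$ touches $X_j$ and so lies in $E$. Call $j\in J$ *clean* if $\xi_j$ is fresh and $|\xi_j|=k$.

Suppose that $j\in J$ has no surplus incidence. Then $\xi_j$ consists of exactly $k$ principal shocks. The values $X_1(t_i),\dots,X_n(t_i)$ are almost surely distinct, so a shock is principal for at most one subject. If $\xi_j$ is not fresh, one of its shocks thus has a surplus incidence in another subject.

Consequently, each surplus incidence $(j',f)$ spoils at most two indices: $j'$ itself, and the subject for which $f$ is principal. By (15) and (19),
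$$\#\{j\text{ clean}\}\ge|J|-2I^*\ge n\big(e^{-k}/6-o_P(1)\big).\tag{20}$$

*Step 6: the contradiction.* Let $Y_*$ count the paths that exceed $\tau$ everywhere. Then $Y_*/n\to e^{-\sum_i\lambda_i}\ge e^{-k}$.

For $j\in J$ we have $Y'\ge Y_*$ on $E$. So $w\le(c/(c+Y_*))^k$ on the $k$-element subsets of $E$. On the other hand, $w\ge(c/(c+n))^k$ on $B$. Apply (14) to both sets, and then average over $\xi_{-j}$ given the data. For $j\in J$ this yields
$$P(\xi_j\in B\mid X_1,\dots,X_n)\ \ge\ \kappa\Big(\frac{c+Y_*}{c+n}\Big)^kP(j\text{ clean}\mid X_1,\dots,X_n).$$
Summing over $j\in J$ and using (20), we obtain
$$\liminf_{n\to\infty}\frac1n\,\mathbb E\,\#\{j\mid\xi_j\in B\}\ \ge\ \frac{\kappa\,e^{-k^2-k}}{6}>0.$$
But $n^{-1}\#\{j\mid\xi_j\in B\}\le\min\{1,I(A)/n\}$, which tends to zero in mean by (18). This contradiction shows that the prior is inconsistent at $\Lambda_0$. $\square$
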